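\documentclass[3p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Variance bounds and strong laws for U-statistics under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact variance formula for a U-statistic of degree $m$ uses the independence of any $2m$ sample points. We show that, for kernels of rank $d$, the sharp upper and lower variance bounds of \citet{NZL2026} need only $(m+d)$-wise independence, with no change in their constants, and that both bounds fail with less. Below this threshold we find the worst-case variance up to an absolute factor over an explicit range of sample sizes. For completely degenerate kernels we find it exactly throughout the range of the Erd\H{o}s--Ko--Rado theorem. As an application, we determine the integrability that the strong law of large numbers for U-statistics requires under $k$-wise independence, for $m\ge2$. A first moment suffices if $k\ge 2m$, the exact condition is $L\log L$ if $m<k<2m$, and even boundedness is not enough if $k=m$.
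\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ have a common law $\mu$ on a measurable space $(M,\mathcal M)$. We call them a \emph{$k$-wise independent sample} if any $k$ or fewer of them are independent; for $k\ge n$ this is full independence. Write $[n]\equiv\{1,\dots,n\}$ and $X_A\equiv(X_i)_{i\in A}$. A symmetric measurable kernel $h\colon M^m\to\R$ of degree $m<n$ defines the U-statistic of \citet{Hoeffding1948},
\begin{equation}\label{U_def}
U_n=U_n(h)\equiv\binom nm^{-1}\sum_{S\subset[n],\,|S|=m}h(X_S).
\end{equation}
We always take $k\ge m$. Each $X_S$ in \eqref{U_def} then has the product law $\mu^m$, so $U_n$ is unbiased for $\theta\equiv\E[h]$. Here and below, the expectation or variance of a function on $M^c$ refers to the law $\mu^c$. Except when discussing strong laws, we assume $0<\var[h]<\infty$.

We recall the standard quantities attached to $h$ and $\mu$ \citep[Chapter 1]{KB1994}. There are symmetric functions $g_c\colon M^c\to\R$, $c\in[m]$, unique up to null sets, which integrate to zero in each argument and satisfy
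\begin{equation}\label{kernel_decomp}
h(x_1,\dots,x_m)-\theta=\sum_{\emptyset\ne A\subset[m]}g_{|A|}(x_A).
\end{equation}
These are the canonical projections of $h$. Put
\begin{equation}\label{zeta_delta}
\delta_c\equiv\E[g_c^2]\quad\text{and}\quad
\zeta_c\equiv\var\big[\E[h(X_{[m]})\mid X_{[c]}]\big]=\sum_{j=1}^c\binom cj\delta_j ,
\end{equation}
so that $\zeta_m=\var[h]$. The \emph{rank} of $h$ is the least $c$ with $\delta_c>0$. With
\begin{equation}\label{B_def}
B_{n,m}(c)\equiv\binom nc^{-1}\binom mc=\prod_{j=0}^{c-1}\frac{m-j}{n-j},
\end{equation}
the classical variance formula for an independent sample reads
\begin{equation}\label{exact}
\var[U_n]=\sum_{c=1}^mB_{n,m}(c)\binom mc\delta_c .
\end{equation}

Every term of $U_n^2$ involves at most $2m$ sample points. Hence \eqref{exact}, and any bound derived from it, holds under $2m$-wise independence. For $m\le k<2m$, the statistic is still unbiased and the rank and all of the quantities above keep their meaning, but they no longer determine the variance. In particular, two kernel evaluations on disjoint index sets can be correlated, and when $m^2\ll n$ almost all pairs of evaluations are of this kind. In this article we ask how much independence the sharp \emph{bounds} on $\var[U_n]$ need, and what replaces them when less is available.

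\section{Main results}\label{sec:main}

For an independent sample and a kernel of rank at least $d$, \citet[Theorem 1]{NZL2026} proved that
\begin{equation}\label{sharp}
\binom md B_{n,m}(d)\,\zeta_d\le\var[U_n]\le B_{n,m}(d)\,\zeta_m ,
\end{equation}
and that both constants are attained. At $d=1$ these are the inequalities $m^2\zeta_1/n\le\var[U_n]\le m\zeta_m/n$ of \citet{Hoeffding1948}. The proof of \eqref{sharp} rests on \eqref{exact}. Our first result, proven in \ref{sec:pf_threshold}, shows that \eqref{sharp} nevertheless holds well beyond the reach of that formula.

\begin{theorem}[The order of independence needed for the sharp bounds]\label{thm:threshold}
Let $1\le d\le m<n$ and $k\ge m$.
\begin{enumerate}
\item[(i)] If $k\ge\min(m+d,n)$, then \eqref{sharp} holds for every $k$-wise independent sample and every kernel of rank at least $d$. The upper bound is attained precisely when $\delta_c=0$ for all $c>d$.
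\item[(ii)] If $k<\min(m+d,n)$, then both inequalities in \eqref{sharp} can fail. For every $\varepsilon>0$, there are a $k$-wise independent sample and a kernel of rank $d$ with
\[
\var[U_n]\ge\big(B_{n,m}(d)+B_{n,m}(m)-\varepsilon\big)\zeta_m ,
\]
and there is another such pair with $\var[U_n]\le\varepsilon\zeta_d$.
\end{enumerate}
\end{theorem}

Thus Hoeffding's bounds at $d=1$ hold under $(m+1)$-wise independence, one order more than we assumed to make $U_n$ unbiased. The H\'ajek projection remainder has rank at least $2$, so the bound on its variance in \citet{Peng2022} holds under $(m+2)$-wise independence. By contrast, part $(ii)$ with $d=m$ shows that the exact formula \eqref{exact} does require $k\ge\min(2m,n)$.

The idea behind the upper bound is to fix a set $R$ of $m-d$ indices and to keep only those terms of the canonical decomposition of $U_n$ that use at most $d$ indices outside $R$. Any two such terms involve at most $m+d$ sample points and are therefore orthogonal. After reweighting, $U_n-\theta$ is the average of these partial sums over $R$, and a coupling shows that the reweighting does not increase the constant.

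To describe what happens below the threshold, define the worst-case constant
\begin{equation}\label{V_def}
V_{n,m}(d,k)\equiv\sup\frac{\var[U_n]}{\zeta_m},
\end{equation}
where the supremum is over all sample spaces, all $k$-wise independent samples of size $n$, and all kernels of degree $m$ and rank at least $d$. Above the threshold it equals $B_{n,m}(d)$. The next result is proven in \ref{sec:pf_below}.

\begin{theorem}[Worst-case variance below the threshold]\label{thm:below}
Let $0\le s<d\le m$ and $k=m+s<n$, and put
\[
D_{n,m}(s)\equiv\binom{n-m+s}{s}^{-1}.
\]
\begin{enumerate}
\item[(i)] For completely degenerate kernels, $V_{n,m}(m,k)\le D_{n,m}(s)$, with equality if and only if
\begin{equation}\label{EKR_range}
n\ge(s+1)(m-s+1).
\end{equation}
\item[(ii)] If \eqref{EKR_range} holds and $n>2m$, then
\begin{equation}\label{two_sided}
\max\big\{B_{n,m}(d),D_{n,m}(s)\big\}\le V_{n,m}(d,k)\le
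B_{n,m}(d)+\Big(\frac{n-m}{n-2m}\Big)^{s+1}D_{n,m}(s).
\end{equation}
\end{enumerate}
\end{theorem}

If $n\ge(s+3)m$, then both conditions in $(ii)$ hold and the factor in front of $D_{n,m}(s)$ is at most $e$. The two sides of \eqref{two_sided} then agree within a factor of $1+e$, uniformly in all parameters. For fixed $m$ and $n\to\infty$, the two theorems give
\begin{equation}\label{asymptotics}
V_{n,m}(d,m+s)\sim
\begin{cases}
s!\,n^{-s}&\text{if }0\le s<d,\\
m(m-1)\cdots(m-d+1)\,n^{-d}&\text{if }s\ge d.
\end{cases}
\end{equation}
Each order of independence beyond $m$ therefore gains one power of $n$, until the rank is reached.

For an example, take $m=d=2$, $k=3$ and $n\ge4$. The worst-case constant is $1/(n-1)$, whereas $4$-wise independence gives $2/(n(n-1))$. When $n$ is even, the extremal behavior is easy to picture. Split the pairs of indices into $n-1$ perfect matchings, and give all pairs in a matching the same random value, independently across matchings. No three indices contain two pairs from the same matching, yet the average of all the values has only $n-1$ independent terms.

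One still has to produce such an array by evaluating a single kernel on a $k$-wise independent sample. The following proposition, proven in \ref{sec:pf_realize}, does this for every covariance structure that orthogonality does not rule out. Let
\[
\cA\equiv\{A\subset[n]:d\le|A|\le m\}\quad\text{and}\quad w_A\equiv B_{n,m}(|A|).
\]
Call a nonzero real symmetric matrix $Z$ indexed by $\cA$ \emph{admissible} if it is positive semidefinite and $Z_{AA'}=0$ whenever $A\ne A'$ and $|A\cup A'|\le k$. Put $Q(Z)\equiv\sum_{A,A'\in\cA}\sqrt{w_Aw_{A'}}\,Z_{AA'}$.

\begin{proposition}[Realization of admissible matrices]\label{prop:realize}
Let $1\le d\le m<n$ and $k\ge m$. For every admissible $Z$ and every $\varepsilon>0$, there are a $k$-wise independent sample and a kernel of rank at least $d$ such that
\begin{equation}\label{realize}
\big|\var[U_n]-Q(Z)\big|\le\varepsilon\quad\text{and}\quad
\binom mc\delta_c=\sum_{|A|=c}Z_{AA}\quad\text{for }d\le c\le m.
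\end{equation}
In particular, $\zeta_m=\tr Z$. Moreover,
\begin{equation}\label{theta}
V_{n,m}(d,k)=\max\{Q(Z):Z\text{ is admissible and }\tr Z=1\}.
\end{equation}
\end{proposition}

The right side of \eqref{theta} is the weighted Lov\'asz number of the graph on $\cA$ that joins two sets when their union has at most $k$ elements; see \citet{Lovasz1979} and \citet[Chapter 9]{GLS1988}. In this language, our upper bounds use the familiar device of covering a graph by cliques. For sets of a single size this is the clique--coclique argument of \citet{Delsarte1973}. Condition \eqref{EKR_range} is the exact range of the Erd\H{o}s--Ko--Rado theorem for $(m-s)$-intersecting families. Within that range, the extremal covariance matrix is the one that \citet{Wilson1984} constructed to prove the theorem. Outside it, we use the larger intersecting family of \citet{Frankl1978}. The samples in Proposition~\ref{prop:realize} are built from additive secret sharing \citep[see][]{KGH1983}.

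We know of no earlier sharp variance bounds for U-statistics in the range $m<k<2m$. Limited independence has been studied extensively for sums; see \citet{SSS1995} and \citet{PelekisRamon2015}. The variance of U-statistics has also been bounded for weakly dependent sequences, for instance for Markov chains by \citet{Fort2012}. Such results rely on dependence decaying with the distance between indices, which a $k$-wise independent sample need not satisfy.

\section{Application to the strong law of large numbers under limited independence}\label{sec:SLLN}

Now let $X_1,X_2,\dots$ be an infinite identically distributed sequence, and keep the kernel fixed as $n$ grows. Under full independence, $U_n\to\theta$ almost surely whenever $\E[|h|]<\infty$ \citep{Hoeffding1961}. For $m=1$, \citet{Etemadi1981} showed that pairwise independence is enough. Since $2m$ and $m+1$ both equal $2$ in that case, his theorem has two natural candidate extensions to higher degrees. The result below, proven in \ref{sec:pf_SLLN}, shows that the first is true and that the second needs exactly one extra logarithm.

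\begin{theorem}[Strong laws for $k$-wise independent sequences]\label{thm:SLLN}
Let $m\ge2$.
\begin{enumerate}
\item[(i)] If the sequence is $2m$-wise independent and $\E[|h|]<\infty$, then $U_n\to\theta$ almost surely.
\item[(ii)] If the sequence is $(m+1)$-wise independent and $\E[|h|\log^+|h|]<\infty$, then $U_n\to\theta$ almost surely.
\item[(iii)] Let $F$ be any law on $[0,\infty)$ with a finite mean and $\int y\log^+y\,F(dy)=\infty$. There are a $(2m-1)$-wise independent sequence and a kernel such that $h(X_1,\dots,X_m)$ has law $F$ and $\limsup_nU_n=\infty$ almost surely.
\item[(iv)] There are an $m$-wise independent sequence and a $\{0,1\}$-valued kernel such that $\theta\le1/2$ and $\limsup_nU_n=1$ almost surely.
\end{enumerate}
\end{theorem}

Part $(i)$ is a routine combination of Etemadi's argument with a truncation of conditional means, and we include it to complete the picture. Part $(ii)$ is where Theorem~\ref{thm:threshold} is used. Together, $(ii)$ and $(iii)$ give a criterion for each individual law: if $m<k<2m$, an integrable law $F$ for a nonnegative kernel guarantees the strong law under $k$-wise independence if and only if $\int y\log^+y\,F(dy)<\infty$. For kernels of degree two, pairwise, $3$-wise and $4$-wise independence thus lead to three different answers.

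The logarithm comes from the matchings in the example above. Under $(2m-1)$-wise independence, a kernel value of size $y$ can be repeated along a family of disjoint index sets. This allows it to disturb $U_n$ at any sample size between about $y^{1/m}$ and $y^{1/(m-1)}$, and the number of dyadic scales in that range is of order $\log y$.

Part $(iv)$ may be compared with \citet{Aaronson1996}, who showed that the strong law can fail for a bounded kernel and a stationary ergodic sequence. In our example it fails although every summand of $U_n$ has the same law as under full independence.

\appendix

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:pf_threshold}

In the proofs we abbreviate $B(c)\equiv B_{n,m}(c)$ and $g_A\equiv g_{|A|}(X_A)$. Since $k\ge m$, the identity \eqref{kernel_decomp} holds almost surely at each $X_S$. A given $c$-set lies in a fraction $B(c)$ of all $m$-subsets of $[n]$. For a kernel of rank at least $d$, we therefore have
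\begin{equation}\label{U_decomp}
U_n-\theta=\sum_{A\in\cA}w_Ag_A,\qquad \zeta_d=\delta_d,\qquad \zeta_m=\sum_{c=d}^m\binom mc\delta_c .
\end{equation}
Moreover,
\begin{equation}\label{orth}
\E[g_Ag_{A'}]=\delta_{|A|}\ind\{A=A'\}\quad\text{whenever }|A\cup A'|\le k.
\end{equation}
Indeed, the sample points indexed by $A\cup A'$ are then independent, and if $A\ne A'$ we can integrate out one that appears in only one factor.

We first prove $(i)$. Its hypothesis makes \eqref{orth} available whenever $|A\cup A'|\le m+d$. This covers every pair in $\cA$ with $|A|=d$. The terms with $|A|=d$ in \eqref{U_decomp} are thus orthogonal to each other and to all the remaining terms, and
\[
\var[U_n]\ge\binom ndB(d)^2\delta_d=\binom mdB(d)\zeta_d .
\]

For the upper bound, let $R$ be a uniformly random $(m-d)$-subset of $[n]$, independent of the sample. For $A\in\cA$ with $|A|=c$, put $\pi_c\equiv\PR(|A\setminus R|\le d)$. We claim that
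\begin{equation}\label{coupling}
\pi_c\ge\frac{B(c)}{B(d)}\quad\text{for }d\le c\le m,\quad\text{with strict inequality if }c>d.
\end{equation}
Split $A$ into $A_0$ and $A_1$, with $|A_0|=d$ and $|A_1|=c-d$. Order $[n]$ uniformly at random. Let $R$ consist of the first $m-d$ elements, and let $R'$ consist of the first $m-d$ elements that are not in $A_0$. Then $R'$ is a uniform $(m-d)$-subset of $[n]\setminus A_0$, so
\[
\PR(A_1\subset R')=\prod_{j=d}^{c-1}\frac{m-j}{n-j}=\frac{B(c)}{B(d)}.
\]
We always have $R\setminus A\subset R'\setminus A_1$. If $A_1\subset R'$, it follows that $|R\setminus A|\le m-c$. In that case $|A\cap R|\ge c-d$, which means $|A\setminus R|\le d$. This proves the weak inequality in \eqref{coupling}.

If $c>d$, pick $a\in A_1$ and consider an ordering that starts with $A\setminus\{a\}$ and ends with $a$. Then $|A\cap R|=\min(c-1,m-d)\ge c-d$, while $a\notin R'$ because $m<n$. Such an ordering has positive probability, so the inequality is strict.

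Now define
\[
W\equiv\sum_{A\in\cA}\frac{w_A}{\pi_{|A|}}\,\ind\{|A\setminus R|\le d\}\,g_A .
\]
By \eqref{U_decomp}, $\E[W\mid X_1,\dots,X_n]=U_n-\theta$. For a fixed $R$, any two sets that contribute to $W$ have a union of size at most $(m-d)+2d=m+d$, so \eqref{orth} applies to them. Jensen's inequality and \eqref{coupling} now give
\[
\var[U_n]\le\E[W^2]=\sum_{A\in\cA}\frac{w_A^2}{\pi_{|A|}}\delta_{|A|}
=\sum_{c=d}^m\frac{B(c)}{\pi_c}\binom mc\delta_c\le B(d)\zeta_m .
\]
The last inequality is strict if $\delta_c>0$ for some $c>d$. If there is no such $c$, the two sides of \eqref{sharp} coincide. This proves $(i)$.

For $(ii)$ we use Proposition~\ref{prop:realize}, whose proof takes only \eqref{U_decomp} and \eqref{orth} from this appendix. Choose a $d$-set $A$ and an $m$-set $S$ with $|A\cup S|=\min(m+d,n)>k$. They are distinct, since $k\ge m$. For any nonzero vector $z$ supported on $\{A,S\}$, the matrix $Z=zz^\top$ is admissible.

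The choice $(z_A,z_S)=(\sqrt{w_A},\sqrt{w_S})$ gives $Q(Z)/\tr Z=B(d)+B(m)$. The choice $(z_A,z_S)=(\sqrt{w_S},-\sqrt{w_A})$ gives $Q(Z)=0$. In both cases $Z_{AA}>0$. The kernel in \eqref{realize} therefore has rank exactly $d$, and its $\zeta_d$ and $\zeta_m$ are positive numbers determined by $Z$. Taking the error in \eqref{realize} small enough proves both assertions. \qed

\section{Proof of Theorem~\ref{thm:below}}\label{sec:pf_below}

Write $D\equiv D_{n,m}(s)$ and $\bar g_c\equiv\binom nc^{-1}\sum_{|A|=c}g_A$, so that $U_n-\theta=\sum_{c=d}^m\binom mc\bar g_c$. Let $\cF$ be a nonempty family of $c$-subsets of $[n]$, any two of which have a union of size at most $k$. Then $\bar g_c$ is the average of $|\cF|^{-1}\sum_{A\in\cF}g_{\rho(A)}$ over all permutations $\rho$ of $[n]$. By Jensen's inequality and \eqref{orth},
\begin{equation}\label{clique}
\E[\bar g_c^{\,2}]\le\delta_c/|\cF|.
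\end{equation}

We first prove $(i)$. Put $t\equiv m-s\ge1$. Two $m$-sets have a union of size at most $k$ exactly when they share at least $t$ elements. Applying \eqref{clique} to the $\binom{n-t}{s}=1/D$ sets of size $m$ that contain $[t]$ gives $V_{n,m}(m,k)\le D$.

Suppose \eqref{EKR_range} fails, that is, $n<(t+1)(s+1)$. Since $n>m$, this forces $s\ge1$. Let $\cF$ consist of the $m$-sets that contain at least $t+1$ elements of $[t+2]$. Any two of them share at least $t$ elements, and
\[
|\cF|-\binom{n-t}{s}=t\binom{n-t-2}{s-1}-\binom{n-t-2}{s}
=\binom{n-t-2}{s-1}\frac{(t+1)(s+1)-n}{s}>0.
\]
Hence $V_{n,m}(m,k)<D$ by \eqref{clique}.

Suppose instead that \eqref{EKR_range} holds. We use the following result of \citet{Wilson1984}; see also \citet{GodsilGuo2018}.
\begin{quote}
If $1\le t<m$ and $n\ge(t+1)(m-t+1)$, there is a positive semidefinite matrix $\Gamma$, indexed by the $m$-subsets of $[n]$, with unit diagonal and all row sums equal to $\binom nm\big/\binom{n-t}{m-t}$, such that $\Gamma_{SS'}=0$ whenever $S\ne S'$ and $|S\cap S'|\ge t$.
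\end{quote}
For $t=m$, the all-ones matrix has the same properties. The matrix $Z=\binom nm^{-1}\Gamma$ is admissible for $d=m$ and has trace one. Since $w_S=\binom nm^{-1}$, it satisfies $Q(Z)=\binom{n-t}{m-t}^{-1}=D$. By \eqref{theta}, this completes the proof of $(i)$.

We turn to $(ii)$. The constant $V_{n,m}(d,k)$ is at least $V_{n,m}(m,k)=D$. It is also at least $B(d)$, as we see by taking a matrix supported on one diagonal entry with $|A|=d$ in \eqref{theta}.

For the upper bound, let $\|\cdot\|$ denote the $L^2$ norm. The terms $g_A$ with $|A|\le k/2$ are mutually orthogonal, and $B(c)$ decreases in $c$, so
\[
\Big\|\sum_{d\le c\le k/2}\binom mc\bar g_c\Big\|^2\le B(d)\sum_{d\le c\le k/2}\binom mc\delta_c .
\]
For $k/2<c\le m$, apply \eqref{clique} to the $c$-sets that contain $[2c-k]$. This gives
\[
\Big\|\binom mc\bar g_c\Big\|^2\le\tau_c\binom mc\delta_c,\quad\text{where }
\tau_c\equiv\binom mc\Big/\binom{n+k-2c}{k-c}.
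\]
The triangle and Cauchy--Schwarz inequalities now yield
\begin{equation}\label{sum_levels}
\var[U_n]\le\Big(B(d)+\sum_{k/2<c\le m}\tau_c\Big)\zeta_m .
\end{equation}
Write $N\equiv n-m$ and $c=m-i$. The denominator of $\tau_c$ is $\binom{N+s+2i}{s+i}\ge\binom{N+s+i}{s+i}$, and therefore
\[
\frac{\tau_{m-i}}{D}\le\binom mi\frac{(s+1)\cdots(s+i)}{(N+s+1)\cdots(N+s+i)}
\le\binom{s+i}{i}\Big(\frac mN\Big)^i .
\]
Since $m<N$, the right side sums over $i\ge0$ to $(1-m/N)^{-(s+1)}$. Substituting this into \eqref{sum_levels} proves \eqref{two_sided}. \qed

\section{Proof of Proposition~\ref{prop:realize}}\label{sec:pf_realize}

Let $\T$ denote $[0,1)$ with addition modulo one. The following lemma encodes an array indexed by sets into a $k$-wise independent sequence. It will also be used in \ref{sec:pf_SLLN}.

\begin{lemma}[Encoding an array]\label{lem:encode}
Let $\mathcal B$ be a family of nonempty subsets of $[n]$, and let $(Y_A)_{A\in\mathcal B}$ be $\T$-valued random variables. Suppose that, for each $I\subset[n]$ with $|I|\le k$, the variables $Y_A$ with $A\subset I$ are independent and uniform. Then for every $\gamma>0$ there are a probability space $(M,\mathcal M,\mu)$, symmetric measurable functions $\sigma_c\colon M^c\to\T$ for $c\ge1$, and a $k$-wise independent sequence $X_1,X_2,\dots$ with common law $\mu$, defined jointly with the array, such that:
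\begin{enumerate}
\item[(a)] for any fixed $x_2,\dots,x_c$, the function $\sigma_c(\cdot,x_2,\dots,x_c)$ is uniformly distributed under $\mu$;
\item[(b)] with probability at least $1-\gamma$, we have $\sigma_{|A|}(X_A)=Y_A$ for all $A\in\mathcal B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $L\ge n^2/\gamma$. A point of $M$ is a pair $x=(\lambda,\eta)$, where $\lambda\in[L]$ is a label and $\eta=(\eta(\Lambda))_{\Lambda\subset[L]}$ is a table with entries in $\T$. Under $\mu$, the label and all the entries are independent and uniform. For $x_i=(\lambda_i,\eta_i)$, define
\[
\sigma_c(x_1,\dots,x_c)\equiv\sum_{i=1}^c\eta_i(\{\lambda_1,\dots,\lambda_c\})\in\T .
\]
This function is symmetric, and $(a)$ follows by conditioning on $\lambda_1$.

To construct $X_i=(\lambda_i,\eta_i)$ for $i\le n$, first draw independent uniform labels, independently of the array. If two labels coincide, which has probability at most $\gamma$, fill all the tables with independent uniform entries.

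Otherwise, the sets $\Lambda_A\equiv\{\lambda_i:i\in A\}$ are distinct for distinct $A$. The vectors
\[
v_A\equiv(\eta_i(\Lambda_A))_{i\in A},\qquad A\in\mathcal B,
\]
then occupy disjoint collections of entries. Given the labels and the array, draw these vectors independently, with $v_A$ uniform on $\{v\in\T^A:\sum_{i\in A}v_i=Y_A\}$. Fill all remaining entries independently and uniformly. This ensures $(b)$.

It remains to check independence. Fix $I\subset[n]$ with $|I|\le k$, and condition on the array and on distinct values of the labels. If $A\not\subset I$, the tables $(\eta_i)_{i\in I}$ contain only a proper subvector of $v_A$, and this subvector is uniform whatever the value of $Y_A$. The conditional law of these tables thus depends on the array only through the $Y_A$ with $A\subset I$. Those variables are independent and uniform, so integrating them out makes the corresponding vectors $v_A$ independent and uniform on $\T^A$.

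Hence, given the labels, all entries of $(\eta_i)_{i\in I}$ are independent and uniform. The same is true by construction when two labels coincide, so $X_I$ has law $\mu^{|I|}$. Finally, draw $X_{n+1},X_{n+2},\dots$ from $\mu$, independently of each other and of everything else.
\end{proof}

We now prove the proposition. Averaging $Z$ over the permutations of $[n]$ preserves admissibility, $Q(Z)$, and each sum $\sum_{|A|=c}Z_{AA}$. We may therefore assume that $Z_{AA}=z_{|A|}$ depends only on $|A|$.

Let $(G_A)_{A\in\cA}$ be a centered Gaussian vector with covariance $Z$, and let $\Phi$ be the standard normal distribution function. Put $\mathcal B\equiv\{A\in\cA:z_{|A|}>0\}$ and $Y_A\equiv\Phi(G_A/\sqrt{z_{|A|}})$ for $A\in\mathcal B$. If $|I|\le k$, the variables $G_A$ with $A\subset I$ are uncorrelated and hence independent. Lemma~\ref{lem:encode} therefore applies. With the convention $\Phi^{-1}(0)=0$, define
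\[
g_c\equiv\sqrt{z_c/B(c)}\;\Phi^{-1}(\sigma_c)\quad\text{for }d\le c\le m,
\qquad h(x)\equiv\sum_{A\subset[m],\,|A|\ge d}g_{|A|}(x_A).
\]
By $(a)$, each $g_c$ integrates to zero in each argument. So $\theta=0$, the kernel has rank at least $d$, and the $g_c$ are its canonical projections. Also $\binom mc\delta_c=\binom mc z_c/B(c)=\binom ncz_c$, as required.

On the event in $(b)$, \eqref{U_decomp} shows that $U_n$ equals $G\equiv\sum_{A\in\cA}\sqrt{w_A}\,G_A$, and $\E[G^2]=Q(Z)$. By the Cauchy--Schwarz inequality,
\[
\big|\var[U_n]-Q(Z)\big|\le\sqrt\gamma\,\big(\E[U_n^4]^{1/2}+\E[G^4]^{1/2}\big).
\]
Each $g_A$ is a centered normal variable whose variance does not depend on $\gamma$. By Minkowski's inequality, $\E[U_n^4]$ is bounded uniformly in $\gamma$, and a small enough $\gamma$ gives \eqref{realize}.

It follows that $V_{n,m}(d,k)$ is at least the maximum in \eqref{theta}, which exists by compactness. Conversely, take any sample and kernel allowed in \eqref{V_def}, and set $Z_{AA'}\equiv\sqrt{w_Aw_{A'}}\,\E[g_Ag_{A'}]/\zeta_m$. This matrix is admissible by \eqref{orth}. By \eqref{U_decomp}, it has trace one and $Q(Z)=\var[U_n]/\zeta_m$. This proves \eqref{theta}. \qed

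\section{Proof of Theorem~\ref{thm:SLLN}}\label{sec:pf_SLLN}

\paragraph{Reduction for parts $(i)$ and $(ii)$}
We start as in \citet{Etemadi1981}. By treating positive and negative parts separately, we may assume $h\ge0$. Fix $\alpha>1$ and let $n_j\equiv\lceil m\alpha^j\rceil$ for $j\ge1$. It suffices to show that $U_{n_j}\to\theta$ almost surely. Indeed, $\binom nmU_n$ is nondecreasing in $n$, so this implies
\[
\alpha^{-m}\theta\le\liminf_nU_n\le\limsup_nU_n\le\alpha^m\theta
\]
almost surely, and we can let $\alpha\downarrow1$ along a sequence. Since $n_j$ grows geometrically, there is a constant $C=C(\alpha,m)$ such that, for all $y\ge0$ and $c\in[m]$,
\begin{equation}\label{geometric}
\sum_jn_j^c\,\ind\{y>n_j^c\}\le Cy,\qquad
\sum_j\frac{y^2}{n_j^c}\,\ind\{y\le n_j^c\}\le Cy,\qquad
\sum_j\ind\{y>n_j\}\le C\log^+y .
\end{equation}
In each part we will find bounded symmetric kernels $h_j\ge0$, increasing almost everywhere to $h$, such that
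\begin{equation}\label{goal}
\sum_j\var[U_{n_j}(h_j)]<\infty\quad\text{and}\quad U_{n_j}(h-h_j)\to0\text{ almost surely}.
\end{equation}
The first condition gives $U_{n_j}(h_j)-\E[h_j]\to0$ almost surely. Since $\E[h_j]\to\theta$, the two conditions together finish the proof.

\paragraph{Part $(i)$}
Let $f_c\colon M^c\to[0,\infty]$ be obtained by integrating out $m-c$ arguments of $h$, so that $\E[f_c]=\theta$. Set
\[
h_j(x)\equiv h(x)\prod_{\emptyset\ne A\subset[m]}\ind\{f_{|A|}(x_A)\le n_j^{|A|}\}.
\]
The probability that $U_{n_j}(h-h_j)\ne0$ is at most $\sum_{c=1}^mn_j^c\,\mu^c(f_c>n_j^c)$. This is summable in $j$ by \eqref{geometric}, which gives the second condition in \eqref{goal}.

Integrating out $m-c$ arguments of $h_j$ leaves a nonnegative function bounded by $f_c\ind\{f_c\le n_j^c\}$. Formula \eqref{exact} is valid under $2m$-wise independence, and $\delta_c\le\zeta_c$ for every kernel. Hence
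\[
\var[U_{n_j}(h_j)]\le\sum_{c=1}^m\binom mc\Big(\frac m{n_j}\Big)^c\,\E\big[f_c^2\,\ind\{f_c\le n_j^c\}\big],
\]
which is also summable by \eqref{geometric}.

\paragraph{Part $(ii)$}
Set $h_j\equiv h\ind\{h\le n_j\}$. Theorem~\ref{thm:threshold} with $d=1$ gives $\var[U_{n_j}(h_j)]\le(m/n_j)\E[h_j^2]$, a bound that is trivial if $\var[h_j]=0$. It is summable by \eqref{geometric}. Furthermore,
\[
\sum_j\E[U_{n_j}(h-h_j)]=\sum_j\E[h\ind\{h>n_j\}]\le C\,\E[h\log^+h]<\infty .
\]
The variables $U_{n_j}(h-h_j)$ are nonnegative, so they tend to zero almost surely.

\paragraph{Part $(iii)$}
Let $\Delta_0\equiv[0,2)$ and $\Delta_j\equiv[2^j,2^{j+1})$ for $j\ge1$, and put $p_j\equiv F(\Delta_j)$. The hypothesis says that $\sum_jj2^jp_j=\infty$. Cut the positive integers into consecutive finite intervals, the $i$-th of which contributes at least $2^i$ to this series. Put $b_j\equiv\min(i,\lfloor j/2\rfloor)$ on the $i$-th interval, and let $\ell_j\equiv j-b_j$. Then $b_j\to\infty$, $\ell_j\ge j/2$ and $\sum_jj2^{\ell_j}p_j=\infty$.

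Let $\mathcal R_j$ be the set of integers $r$ with $\ell_j/m\le r\le\ell_j/(m-1)$. It is finite and has at least $j/(2m(m-1))-1$ elements. Consequently,
\begin{equation}\label{diverge}
\sum_{j\ge1}|\mathcal R_j|\,2^{\ell_j}p_j=\infty .
\end{equation}

We next build an array for each stage $j\ge1$. The index blocks $I_r\equiv\{i:m2^r<i\le m2^{r+1}\}$ are disjoint. Identify $I_r$ with $[m]\times\mathbb Z_{2^r}$, and consider its $2^{mr}$ subsets of the form $\{(1,a_1),\dots,(m,a_m)\}$. For $r\in\mathcal R_j$ we have $0\le mr-\ell_j\le r$, so $\mathbb Z_{2^r}$ has a subgroup of order $2^{mr-\ell_j}$. Let this subgroup act by adding the same element to all of $a_1,\dots,a_m$. There are $2^{\ell_j}$ orbits, and each consists of $2^{mr-\ell_j}$ pairwise disjoint $m$-sets.

Attach an independent uniform variable to each orbit, for every $r\in\mathcal R_j$, and let $Y^{(j)}_S$ be the variable attached to the orbit of $S$. A set of at most $2m-1$ indices contains at most one member of each orbit. Lemma~\ref{lem:encode} thus applies to this finite array with $k=2m-1$ and $\gamma=2^{-j}$. It provides a sequence $(X_i^{(j)})_{i\ge1}$ and a function $\sigma_m^{(j)}$.

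Carry out the stages independently. Independently of them, let $(X_i^{(0)})_{i\ge1}$ be independent and uniform on $\T$, and let $\sigma_m^{(0)}$ be the sum of $m$ arguments in $\T$. The points $X_i\equiv(X_i^{(j)})_{j\ge0}$ have a common law $\mu$ and are $(2m-1)$-wise independent. We regard $\sigma_m^{(j)}$ as a function of $m$ such points through their $j$-th coordinates. Under $\mu^m$, the functions $\sigma_m^{(j)}$, $j\ge0$, are independent and uniform.

To define the kernel, put $q_j\equiv p_j/(p_0+\dots+p_j)$ for $j\ge1$, with $0/0=0$. Then $q_j\ge p_j$ and $\sum_jq_j<\infty$. Let $J$ be the largest $j\ge1$ with $\sigma_m^{(j)}<q_j$. Set $J=0$ if there is no such $j$, and also on the null set where there are infinitely many. Under $\mu^m$,
\[
\PR(J\le j)=\prod_{i>j}(1-q_i)=p_0+\dots+p_j\quad\text{for }j\ge0 .
\]
Choose measurable maps $\phi_j\colon\T\to\Delta_j$ that carry the uniform law to $F(\,\cdot\mid\Delta_j)$ whenever $p_j>0$. The symmetric kernel $h\equiv\phi_J(\sigma_m^{(0)})$ has law $F$. Almost surely, for all $m$-sets $S$ and all $j\ge1$,
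\begin{equation}\label{large}
\sigma_m^{(j)}(X_S)<q_j\quad\text{implies}\quad h(X_S)\ge2^j .
\end{equation}

Call an orbit at stage $j$ \emph{active} if its uniform variable is less than $q_j$. These events are independent over all orbits and stages, and their probabilities have an infinite sum by \eqref{diverge}. Each stage has finitely many orbits. By the second Borel--Cantelli lemma, infinitely many stages almost surely have an active orbit. By the first, the event in Lemma~\ref{lem:encode}$(b)$ almost surely occurs at all but finitely many stages.

Consider a stage $j$ at which both happen, with an active orbit in $I_r$, and let $n=m2^{r+1}$. By \eqref{large} and the nonnegativity of $h$,
\[
U_n\ge\frac{2^j\,2^{mr-\ell_j}}{n^m}=\frac{2^{b_j}}{(2m)^m}.
\]
Along such stages, both $b_j$ and $r\ge j/(2m)$ tend to infinity. Hence $\limsup_nU_n=\infty$ almost surely.

\paragraph{Part $(iv)$}
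Let $N_r\equiv m\cdot r!$, and let $\xi_1,\xi_2,\dots$ be independent and uniform on $\T$. At stage $j\ge1$, for each $r$ with $4^j\le r<4^{j+1}$, put $Y_S^{(j)}\equiv\xi_r$ for every $m$-set $S$ with $N_{r-1}<\max S\le N_r$. A set of at most $m$ indices contains at most one $m$-set, so Lemma~\ref{lem:encode} applies with $k=m$ and $\gamma=2^{-j}$. Combine the stages independently as in part $(iii)$ to obtain an $m$-wise independent sequence, and define
\[
h\equiv\ind\{\sigma_m^{(j)}<2^{-j-1}\text{ for some }j\ge1\}.
\]
Then $\theta\le1/2$.

The events $\{\xi_r<2^{-j-1}\}$, where $j$ is the stage of $r$, are independent, and their probabilities have an infinite sum. By the two Borel--Cantelli lemmas, almost surely there are infinitely many $r$ for which this event occurs and the encoding at stage $j$ succeeds. For each such $r$,
\[
U_{N_r}\ge1-\binom{N_{r-1}}m\Big/\binom{N_r}m\ge1-r^{-m}.
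\]
Hence $\limsup_nU_n=1$ almost surely. \qed

\begin{thebibliography}{99}

\bibitem[Aaronson et~al.(1996)]{Aaronson1996}
Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T., Weiss, B., 1996. Strong laws for $L$- and $U$-statistics. Transactions of the American Mathematical Society 348, 2845--2866.

\bibitem[Delsarte(1973)]{Delsarte1973}
Delsarte, P., 1973. An algebraic approach to the association schemes of coding theory. Philips Research Reports Supplements 10.

\bibitem[Etemadi(1981)]{Etemadi1981}
Etemadi, N., 1981. An elementary proof of the strong law of large numbers. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 55, 119--122.

\bibitem[Fort et~al.(2012)]{Fort2012}
Fort, G., Moulines, E., Priouret, P., Vandekerkhove, P., 2012. A simple variance inequality for U-statistics of a Markov chain with applications. Statistics \& Probability Letters 82, 1193--1201.

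\bibitem[Frankl(1978)]{Frankl1978}
Frankl, P., 1978. The Erd\H{o}s--Ko--Rado theorem is true for $n=ckt$, in: Combinatorics (Keszthely, 1976), Vol.~I. North-Holland, pp.~365--375.

\bibitem[Godsil and Guo(2018)]{GodsilGuo2018}
Godsil, C., Guo, K., 2018. Using the existence of $t$-designs to prove Erd\H{o}s--Ko--Rado. arXiv:1802.03444.

\bibitem[Gr\"otschel et~al.(1988)]{GLS1988}
Gr\"otschel, M., Lov\'asz, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

\bibitem[Hoeffding(1948)]{Hoeffding1948}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19, 293--325.

\bibitem[Hoeffding(1961)]{Hoeffding1961}
Hoeffding, W., 1961. The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

\bibitem[Karnin et~al.(1983)]{KGH1983}
Karnin, E.D., Greene, J.W., Hellman, M.E., 1983. On secret sharing systems. IEEE Transactions on Information Theory 29, 35--41.

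\bibitem[Koroljuk and Borovskich(1994)]{KB1994}
Koroljuk, V.S., Borovskich, Yu.V., 1994. Theory of U-Statistics. Kluwer.

\bibitem[Lov\'asz(1979)]{Lovasz1979}
Lov\'asz, L., 1979. On the Shannon capacity of a graph. IEEE Transactions on Information Theory 25, 1--7.

\bibitem[Nikoo et~al.(2026)]{NZL2026}
Nikoo, K., Zhang, L., Leung, D., 2026. Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.

\bibitem[Pelekis and Ramon(2015)]{PelekisRamon2015}
Pelekis, C., Ramon, J., 2015. Hoeffding's inequality for sums of weakly dependent random variables. arXiv:1507.06871.

\bibitem[Peng et~al.(2022)]{Peng2022}
Peng, W., Coleman, T., Mentch, L., 2022. Rates of convergence for random forests via generalized U-statistics. Electronic Journal of Statistics 16, 232--292.

\bibitem[Schmidt et~al.(1995)]{SSS1995}
Schmidt, J.P., Siegel, A., Srinivasan, A., 1995. Chernoff--Hoeffding bounds for applications with limited independence. SIAM Journal on Discrete Mathematics 8, 223--250.

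\bibitem[Wilson(1984)]{Wilson1984}
Wilson, R.M., 1984. The exact bound in the Erd\H{o}s--Ko--Rado theorem. Combinatorica 4, 247--257.

\end{thebibliography}

\end{document}
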